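\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Po}{\mathrm{Po}}
\begin{document}

\title{R\'enyi Divergence and the Guessing Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guessing moments of order $\rho>-1$ can be bounded in terms of R\'enyi
divergence of order $\alpha=1/(1+\rho)$. Van Erven and Harremo\"es proved such
a bound on arbitrary alphabets, and stated that for $n$ i.i.d.\ observations
the logarithmic gap between its two sides is $o(n)$. We determine how large
this gap can be, assuming that $P\ll Q$ and $D_\alpha(P\Vert Q)<\infty$.

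For $-1<\rho<0$ their statement holds if and only if the gap for one
observation is finite, which need not be the case. Among pairs for which that
gap is at most a fixed $g>0$, the supremum of the gap for $n$ observations is
asymptotic to $\kappa(e^{|\rho|g}-1)n^{1/\alpha}$. The constant $\kappa$ is
given by R\'enyi entropies of Poisson distributions, and equals $1/|\rho|$
exactly when $\alpha\le2$. For a fixed pair a finite gap is $o(n^{1/\alpha})$,
and examples on a countable alphabet show that no better rate holds. For
$\rho=0$, a nondecreasing sequence $\log b_n$ is a lower bound on the gap of
some pair if and only if $\sum b_n/n^2<\infty$.
\end{abstract}

\section{Introduction}

The connection between guessing and R\'enyi's information measures goes back
to Arikan \cite{Arikan}, who showed that R\'enyi entropy governs the positive
moments of the number of guesses. For discrete sources, negative moments and
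sharper bounds are treated in \cite{PfisterSullivan,Li,SasonVerdu}. Van Erven
and Harremo\"es \cite{vEH} replaced the number of guesses by their total mass
under a probability measure $Q$ on an arbitrary space, and found R\'enyi
divergence in the place of entropy. They proved an inequality for every order
$\rho>-1$. Their last theorem, which is stated without proof, says that it is
asymptotically tight for i.i.d.\ sequences. On a fixed finite alphabet the gap
in the inequality is $O(\log n)$. We know of no earlier determination of its
size in general, and it turns out that for negative $\rho$ the right scale is
$n^{1+\rho}$.

In Section~\ref{sec:guessing} we define the gap for $P\ll Q$ with finite
divergence, and show that it may be infinite. Section~\ref{sec:tilting}
relates it to the R\'enyi entropy of a random walk, and
Section~\ref{sec:types} to that of a type. Section~\ref{sec:largest} contains
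the main result: the exact asymptotics of the largest gap for $n$
observations, given a bound on the gap for one. The extremal examples have
finite alphabets, which depend on $n$. In Section~\ref{sec:fixed} we fix $P$
and $Q$, and find for $-1<\rho<0$ the exact condition for asymptotic
tightness and the optimal rate. Section~\ref{sec:zero} gives a series test
for the borderline case $\rho=0$.

\section{Guessing Moments\label{sec:guessing}}

Logarithms are natural, and throughout
\[
\rho>-1,\qquad \beta=1+\rho,\qquad \alpha=1/\beta .
\]
Let $P\ll Q$ be probability measures and let $f=\mathrm{d}P/\mathrm{d}Q$. The
\emph{R\'enyi divergence} is
$D_\alpha(P\Vert Q)=\frac1{\alpha-1}\log\int f^\alpha\dd Q$ for $\alpha\ne1$,
and $D_1(P\Vert Q)=\int\log f\dd P$. By a \emph{pair} we always mean
$P\ll Q$ with $D_\alpha(P\Vert Q)<\infty$.

The \emph{ranking function} and its moments are \cite{vEH}
\[
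r(x)=Q\{x'\mid f(x')\ge f(x)\},\qquad
\Vert r\Vert_\rho=\Big(\int r^\rho\dd P\Big)^{1/\rho},
\]
and we put $\Vert r\Vert_0=\exp\int\log r\dd P$.\footnote{Moments are taken
under $P$, as in the definition and the proof in \cite{vEH}. The statement of
the lemma there names $Q$ instead.}

\begin{definition}
Let $r_n$ be the ranking function of $(P^n,Q^n)$. The \emph{guessing gap} of
the pair $(P,Q)$ is
\[
G_n=-\log\Vert r_n\Vert_\rho-nD_\alpha(P\Vert Q).
\]
\end{definition}

The inequality of \cite{vEH} is $G_n\ge0$, and asymptotic tightness means
$G_n=o(n)$. A sequence whose likelihood ratio is at least that of $x_i$ in
each coordinate $i$ is counted in $r_n(x_1,\dots,x_n)$. Hence
$r_n(x_1,\dots,x_n)\ge\prod_i r(x_i)$, and
\begin{equation}\label{eq:sub}
G_n\le nG_1 .
\end{equation}
The right-hand side need not be finite.

\begin{example}\label{ex:infinite}
Let $\rho<0$, and for $j=1,2,\dots$ let $Q(j)=2^{-j}$ and
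$P(j)=c\,2^{\rho j}/j$, where $c$ normalizes $P$. Then
$f(j)=c\,2^{\beta j}/j$ and $\int f^\alpha\dd Q=c^\alpha\sum j^{-\alpha}<\infty$.
Since $f$ is eventually increasing and tends to infinity, $r(j)=2^{1-j}$ for
large $j$. For these $j$ we have $P(j)r(j)^\rho=c\,2^\rho/j$, so $G_1=\infty$.
\end{example}

This is an instance of the classical fact that the Lorentz space
$L^{\alpha,1}$ is smaller than $L^\alpha$ \cite{Lorentz}. We return to this
connection in Section~\ref{sec:discussion}.

\section{Tilting and R\'enyi Entropy\label{sec:tilting}}

We first remove the exponential term by a change of measure, as is customary
in the theory of large deviations \cite{BahadurRao}. For a probability
measure $\mu$ on $\mathbb R$ let
\[
w_\mu(y)=\int_{[y,\infty)}e^{-(z-y)}\dd\mu(z),\qquad
\Gamma(\mu)=-\frac1\rho\log\int w_\mu^\rho\dd\mu ,
\]
with $\Gamma(\mu)=-\int\log w_\mu\dd\mu$ if $\rho=0$. We have $0<w_\mu\le1$
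$\mu$-almost everywhere, and $\int w_\mu(y)\dd y=1$. The quantity
$\Gamma(\mu)$ is invariant under translation of $\mu$, and by the inequality
between power means it is nonincreasing in $\rho$.

Given a pair, let $Z=\int f^\alpha\dd Q$ and define the \emph{tilted
distribution} by $\mathrm{d}R=Z^{-1}f^\alpha\dd Q$. We call the distribution of
$Y=\log(f^\alpha/Z)$ under $R$ the \emph{step distribution} of the pair. The
sum of $n$ independent steps is denoted by $S_n$.

\begin{lemma}\label{lem:tilt}
A pair with step distribution $\mu$ has $G_n=\Gamma(\mu^{*n})$. Conversely, a
probability measure $\mu$ is a translate of a step distribution in each of the
following cases: $\mu$ has finite support; $\rho<0$ and $\mu$ is supported on
$[0,\infty)$; $\rho=0$ and $\mu$ is supported on $[0,\infty)$ and has finite
mean.
\end{lemma}

\begin{IEEEproof}
On $\{f>0\}$ we have $\mathrm{d}Q=e^{-Y}\dd R$ and $f=Z^\beta e^{\beta Y}$.
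Therefore $r=e^{-Y}w_\mu(Y)$ there, and
\[
\int r^\rho\dd P=Z^\beta\int w_\mu^\rho\dd\mu .
\]
As $-\beta/\rho=1/(\alpha-1)$, this gives $G_1=\Gamma(\mu)$ for $\rho\neq0$.
For $\rho=0$ we have $R=P$ and $\E Y=D_1(P\Vert Q)$, with the same conclusion.
The step distribution of $(P^n,Q^n)$ is $\mu^{*n}$.

For the converse take $\mathrm{d}Q\propto e^{-y}\dd\mu$ and
$\mathrm{d}P\propto e^{\rho y}\dd\mu$. In each case both measures can be
normalized and the divergence is finite. Since $f^\alpha\propto e^y$, we have
$R=\mu$ and $Y(y)=y+\text{const}$.
\end{IEEEproof}

For a discrete random variable $X$, or its distribution, write
\[
\Phi(X)=\sum_x\Pr(X=x)^\beta,\qquad H_\beta(X)=\frac{\log\Phi(X)}{1-\beta},
\]
where $H_1$ is Shannon entropy. Since $w_\mu(y)\ge\mu\{y\}$,
\begin{equation}\label{eq:discrete}
\Gamma(\mu)\le H_\beta(\mu)\qquad\text{for discrete }\mu .
\end{equation}
For general $\mu$ we discretize. A \emph{grid of mesh $L$} is a partition of
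$\mathbb R$ into cells $[a+jL,a+(j+1)L)$, $j\in\mathbb Z$. If $m_j$ are the
masses of the cells, then the average of $\sum_jm_j^\beta$ over the offset
$a\in[0,L)$ is
\[
A_L(\mu)=\frac1L\int_{\mathbb R}\mu\big([b-L,b)\big)^\beta\dd b .
\]
For $\beta<1$, Jensen's inequality gives
\begin{equation}\label{eq:mono}
A_L(\mu*\mu')\ge A_L(\mu)
\end{equation}
for every probability measure $\mu'$. On the integers $A_1=\Phi$.

The factor in the second of the following inequalities tends to $1$ as the
grid becomes coarse. This is what will give us an exact constant.

\begin{lemma}\label{lem:grid}
Let $\rho<0$ and let $M=\int w_\mu^\rho\dd\mu=e^{(1-\beta)\Gamma(\mu)}$. For
every grid of mesh $1$, and for every $L>0$,
\begin{align}
M&\le \alpha e\sum_jm_j^\beta,\label{eq:up}\\
A_L(\mu)&\le(1+\alpha/L)\,M.\label{eq:down}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $w=w_\mu$. For $y$ in a cell $I$ of length $1$ let
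$u(y)=\mu(I\cap[y,\infty))$. Then $w(y)\ge u(y)/e$ and
$\mu\{y\in I\mid u(y)\le t\}\le t$. Since $t^\rho$ is decreasing,
\[
\int_Iw^\rho\dd\mu\le e\int_0^{\mu(I)}t^\rho\dd t=\alpha e\,\mu(I)^\beta ,
\]
and summing over the cells gives \eqref{eq:up}.

For \eqref{eq:down} we may assume $M<\infty$. Let
$\mathrm{d}\nu=w^\rho\dd\mu$, a measure of total mass $M$, and let
\[
v(y)=\int_{[y,\infty)}e^{-\beta(z-y)}\dd\nu(z),
\qquad\text{so that}\qquad\int v(y)\dd y=\alpha M .
\]
For $z\ge y$ we have $w(y)\ge e^{-(z-y)}w(z)$, and so
$w(y)^\rho\le e^{-\rho(z-y)}w(z)^\rho$. Whenever $w(y)>0$ it follows that
\[
w(y)^\beta=\int_{[y,\infty)}w(y)^\rho e^{-(z-y)}\dd\mu(z)\le v(y).
\]
If $y\in I=[b-L,b)$, then $v(y)\le\nu(I)+v(b)$. Hence
\[
\mu(I)=\int_Iw^{1-\beta}\dd\nu\le\nu(I)\big(\nu(I)+v(b)\big)^{\alpha-1}
\le\big(\nu(I)+v(b)\big)^{\alpha}.
\]
Thus $\mu(I)^\beta\le\nu(I)+v(b)$. The integral of the right-hand side over
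$b$ is $LM+\alpha M$.
\end{IEEEproof}

\begin{lemma}\label{lem:moment}
Let $\rho>-1$ and $s>\max\{0,\alpha-1\}$. If
$\int(|y-a|/b)^s\dd\mu(y)\le K$ for some $a\in\mathbb R$ and $b\ge1$, then
$\Gamma(\mu)\le\log b+C$, where $C$ depends only on $\rho$, $s$ and $K$.
\end{lemma}

\begin{IEEEproof}
If $\rho\ge0$, replace it by a negative number so close to $0$ that still
$s>\alpha-1$. This can only increase $\Gamma(\mu)$, so we may assume $\rho<0$.
Let $m_j=\mu([a+j,a+j+1))$ and $v_j=(1+|j|/b)^s$. By H\"older's inequality
\[
\sum_jm_j^\beta\le\Big(\sum_jm_jv_j\Big)^\beta
\Big(\sum_jv_j^{-1/(\alpha-1)}\Big)^{1-\beta}.
\]
The first sum on the right is at most $\int(2+|y-a|/b)^s\dd\mu$, which is
bounded in terms of $s$ and $K$. The second is $O(b)$ because $s>\alpha-1$.
Now apply \eqref{eq:up}.
\end{IEEEproof}

Standard estimates now settle the regular case, which we include for
comparison. For $\rho=0$ and uniform $Q$ on a finite set, the term
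$\frac12\log n$ is known from one-to-one coding \cite{SzpankowskiVerdu}.

\begin{proposition}\label{prop:log}
If $f$ is constant $P$-a.s., then $G_n=0$. For every other pair
\[
G_n\ge\tfrac12\log n-O(1).
\]
If moreover $D_{\alpha'}(P\Vert Q)<\infty$ for some $\alpha'>\alpha$, as is
always the case for $\rho>0$, then $G_n=\frac12\log n+O(1)$. The implied
constants depend on the pair and on $\rho$.
\end{proposition}

\begin{IEEEproof}
In the first case the step distribution $\mu$ is a point mass. Otherwise the
Kolmogorov--Rogozin inequality for nondegenerate i.i.d.\ summands
\cite[Ch.~III]{Petrov} says that
$\sup_y\Pr(y\le S_n\le y+1)=O(n^{-1/2})$. As
$w_{\mu^{*n}}(y)\le\sum_{k\ge0}e^{-k}\Pr(y+k\le S_n<y+k+1)$, we get
$\sup w_{\mu^{*n}}=O(n^{-1/2})$, which gives the lower bound.

Under the additional assumption $\int f^{\alpha'}\dd Q<\infty$, so
$\E e^{\varepsilon Y}<\infty$ for $\varepsilon=\alpha'/\alpha-1$. Also
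$\E e^{-Y}\le1$. Hence $Y$ has all moments, and
$\E|S_n-\E S_n|^s=O(n^{s/2})$ for every even integer $s>0$. Apply
Lemma~\ref{lem:moment} to $\mu^{*n}$ with $b=\sqrt n$.
\end{IEEEproof}

So a fixed pair can have a gap of larger order only if $\alpha$ is the
largest order at which its divergence is finite. But
Proposition~\ref{prop:log} is far from uniform, even among pairs on finite
alphabets.

\section{Types and Poisson Distributions\label{sec:types}}

The \emph{type} of a sample records how often each letter occurs. We write
$T_n(m)$ for the type of $n$ independent draws from a probability vector $m$.
Its R\'enyi entropy is exactly the worst gap for a given tilted distribution.

\begin{lemma}\label{lem:separate}
Let $\rho>-1$, and let $m=(m_0,\dots,m_k)$ be a probability vector with
positive entries. Every pair on $\{0,\dots,k\}$ with tilted distribution $m$
has $G_1\le H_\beta(m)$, and the supremum of $G_n$ over these pairs is
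$H_\beta(T_n(m))$.
\end{lemma}

\begin{IEEEproof}
The sum $S_n$ is a function of the type, so the upper bounds follow from
\eqref{eq:discrete}. Conversely, let $\mu$ have mass $m_0$ at $0$ and mass
$m_j$ at $B(n+1)^j$ for $1\le j\le k$, and take the pair constructed in
Lemma~\ref{lem:tilt}. Different types give sums that differ by at least $B$.
At each of the finitely many atoms $y$ of $\mu^{*n}$ we therefore have
$0\le w_{\mu^{*n}}(y)-\mu^{*n}\{y\}\le e^{-B}$. Let $B\to\infty$.
\end{IEEEproof}

To estimate the entropy of a type we make the counts independent by
Poissonization, a device familiar from urn schemes \cite{Karlin} and universal
coding \cite{Acharya}. For the rest of this section $\rho<0$. Let
$\Po_\lambda(k)=e^{-\lambda}\lambda^k/k!$, and define
\begin{equation}\label{eq:kappa}
h(\lambda)=H_\beta(\Po_\lambda),\qquad
\kappa=\sup_{\lambda>0}\frac{h(\lambda)}{\lambda^\beta}.
\end{equation}

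\begin{lemma}\label{lem:poisson}
We have $h(\lambda)=O(\log(2+\lambda))$ and $\kappa<\infty$. If
$1<\alpha\le2$ then $\kappa=1/|\rho|$, and if $\alpha>2$ then
$\kappa>1/|\rho|$.
\end{lemma}

\begin{IEEEproof}
For $k>e^2\lambda$ we have $\Po_\lambda(k)\le(e\lambda/k)^k\le e^{-k}$. So
$\Phi(\Po_\lambda)\le e^2\lambda+O(1)$, which is the first claim. Put
$\psi=|\rho|h$. As $\lambda\downarrow0$,
\[
\psi(\lambda)=-\beta\lambda+\log\sum_{k\ge0}\frac{\lambda^{\beta k}}{k!^\beta}
=\lambda^\beta+\big(2^{-\beta}-\tfrac12\big)\lambda^{2\beta}-\beta\lambda
+O(\lambda^{3\beta}).
\]
Hence $1/|\rho|\le\kappa<\infty$, and the first inequality is strict if
$\beta<\frac12$.

Now let $\beta\ge\frac12$, and let $N$ have probabilities
$\pi(k)\propto(\lambda^k/k!)^\beta$. From
$k^\beta\pi(k)=\lambda^\beta\pi(k-1)$ we get $\E N^\beta=\lambda^\beta$ and
\[
\E N=\lambda^\beta\,\E(N+1)^{1-\beta}
\le\lambda^\beta\big(1+\E N^{1-\beta}\big)\le\lambda^\beta+\lambda ,
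\]
where the last step is Jensen's inequality and uses $1-\beta\le\beta$. Thus
$\lambda\psi'(\lambda)=\beta(\E N-\lambda)\le\beta\lambda^\beta$, and
integration gives $\psi(\lambda)\le\lambda^\beta$.
\end{IEEEproof}

\begin{lemma}\label{lem:types}
Let $\mu$ be a probability measure on $\mathbb R$, with masses $m_j$ on a grid
whose mesh $L$ is a positive integer. Then
\[
\Gamma(\mu^{*n})\le\sum_jh(nm_j)+\log L+C\log(2n),
\]
where $C$ depends only on $\rho$.
\end{lemma}

\begin{IEEEproof}
The cells visited by $n$ independent draws from $\mu$ have type $T_n(m)$.
Given this type, the sum $S_n$ lies in a known interval of length $nL$, so
$\lfloor S_n\rfloor$ takes at most $nL+1$ values. By subadditivity and
concavity of $t^\beta$,
\[
\Phi(\lfloor S_n\rfloor)\le(nL+1)^{1-\beta}\,\Phi(T_n(m)).
\]
A type $\tau=(\tau_j)$ has probability
\[
n!\prod_j\frac{m_j^{\tau_j}}{\tau_j!}
=\frac{n!\,e^n}{n^n}\prod_j\Po_{nm_j}(\tau_j)
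\le e\sqrt n\,\prod_j\Po_{nm_j}(\tau_j).
\]
Raise this to the power $\beta$ and sum over all finitely supported $\tau$,
dropping the constraint $\sum\tau_j=n$. The result is
$\Phi(T_n(m))\le(e\sqrt n)^\beta\prod_j\Phi(\Po_{nm_j})$. The lemma follows by
applying \eqref{eq:up} to $\mu^{*n}$.
\end{IEEEproof}

\section{The Largest Gap\label{sec:largest}}

For $g>0$ let $G_n^*(g)$ be the supremum of $G_n$ over all pairs, on all
measurable spaces, with $G_1\le g$.

\begin{theorem}\label{thm:main}
Let $-1<\rho<0$ and $g>0$, and let $\kappa$ be given by \eqref{eq:kappa}. Then
\[
\lim_{n\to\infty}\frac{G_n^*(g)}{n^{1/\alpha}}=\kappa\big(e^{|\rho|g}-1\big).
\]
The same holds if the supremum is restricted to pairs on finite alphabets.
\end{theorem}

\begin{IEEEproof}
Write $M=e^{|\rho|g}$, and recall that $1/\alpha=\beta$.

\emph{Upper bound.} Take a pair with $G_1\le g$. All $o(\cdot)$ terms in this
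part depend only on $n$, $\rho$ and $g$. By \eqref{eq:down} there is a grid of
mesh $L=n$ on which the step distribution has masses with
\begin{equation}\label{eq:budget}
\sum_jm_j^\beta\le(1+\alpha/n)M .
\end{equation}
Call a cell heavy if $m_j>n^{-1/2}$, and light otherwise. The light cells have
total mass at most $n^{-(1-\beta)/2}\sum_jm_j^\beta=o(1)$. Since
$m_j^\beta\ge m_j$, the heavy cells contribute at least $1-o(1)$ to
\eqref{eq:budget}. Therefore
\[
\sum_{\text{light}}h(nm_j)\le\kappa n^\beta\sum_{\text{light}}m_j^\beta
\le\kappa\big(M-1+o(1)\big)n^\beta .
\]
By Lemma~\ref{lem:poisson} and \eqref{eq:budget},
\[
\sum_{\text{heavy}}h(nm_j)\le
\Big(\sup_{\lambda\ge\sqrt n}\frac{h(\lambda)}{\lambda^\beta}\Big)
n^\beta\sum_jm_j^\beta=o(n^\beta).
\]
Lemma~\ref{lem:types} now gives $G_n\le\kappa(M-1)n^\beta+o(n^\beta)$.

\emph{Lower bound.} Fix $\lambda>0$ and an integer $J\ge1$. For large $n$ let
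\[
k=\big\lfloor(M-1)(n/\lambda)^\beta\big\rfloor,\qquad
m_1=\dots=m_k=\frac\lambda n,\qquad m_0=1-\frac{k\lambda}n .
\]
Then $\Phi(m)\le1+k(\lambda/n)^\beta\le M$, that is, $H_\beta(m)\le g$. By
Lemma~\ref{lem:separate}, which uses only finite alphabets,
$G_n^*(g)\ge H_\beta(T_n(m))$.

Let $0\le\tau_1,\dots,\tau_k\le J$ and $N=\tau_1+\dots+\tau_k$, so that
$N\le Jk=o(n)$. The type $(n-N,\tau_1,\dots,\tau_k)$ has probability
\begin{align*}
\frac{n!}{(n-N)!\,n^N}\Big(1-\frac{k\lambda}n\Big)^{n-N}
\prod_{j=1}^k\frac{\lambda^{\tau_j}}{\tau_j!}
&\ge\Big(1-\frac{Jk}n\Big)^{Jk}\Big(1-\frac{k\lambda}n\Big)^{n}e^{k\lambda}
\prod_{j=1}^k\Po_\lambda(\tau_j)\\
&=e^{-O(k^2/n)}\prod_{j=1}^k\Po_\lambda(\tau_j).
\end{align*}
Since $k^2/n=o(k)$, summing the $\beta$-th powers over these types gives
\[
\liminf_{n\to\infty}\frac{G_n^*(g)}{n^\beta}\ge
\frac{M-1}{\lambda^\beta}\cdot\frac1{1-\beta}\log\sum_{i=0}^J\Po_\lambda(i)^\beta .
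\]
Let $J\to\infty$ and take the supremum over $\lambda$.
\end{IEEEproof}

For instance, for $\rho=-\frac12$, where the divergence is $D_2$, the largest
gap is asymptotic to $2(e^{g/2}-1)\sqrt n$. The restriction to negative $\rho$
is essential, because otherwise \eqref{eq:sub} cannot be improved at all.

\begin{proposition}
If $\rho\ge0$, then $G_n^*(g)=ng$ for all $n$ and all $g>0$.
\end{proposition}

\begin{IEEEproof}
The upper bound is \eqref{eq:sub}. For the lower bound apply
Lemma~\ref{lem:separate} to
$m=(1-\varepsilon,\varepsilon/k,\dots,\varepsilon/k)$ and let $k\to\infty$.

If $\rho=0$, choose $\varepsilon\le g/\log k$ such that $H_1(m)=g$. A type
with $N$ draws different from the letter $0$ contains at most $n^N$ sequences.
Hence $H_1(T_n(m))\ge ng-n\varepsilon\log n\to ng$.

If $\rho>0$, fix $\varepsilon$ by $(1-\varepsilon)^\beta=e^{-\rho g}$, so that
$H_\beta(m)\le g$. Every type with $N\ge1$ has probability at most $n/k$.
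Hence $\Phi(T_n(m))\le e^{-n\rho g}+(n/k)^\rho$, and
$\liminf_kH_\beta(T_n(m))\ge ng$.
\end{IEEEproof}

\section{Rates for a Fixed Pair\label{sec:fixed}}

We can now correct the last theorem of \cite{vEH} and supply its rate.

\begin{theorem}\label{thm:dichotomy}
Let $-1<\rho<0$ and fix a pair. If $\int r^\rho\dd P=\infty$, then
$G_n=\infty$ for all $n$. If $\int r^\rho\dd P<\infty$, then
$G_n=o(n^{1/\alpha})$.
\end{theorem}

\begin{IEEEproof}
Let $\mu$ be the step distribution. In the first case $\Gamma(\mu)=\infty$,
so $A_1(\mu)=\infty$ by \eqref{eq:up}. Then $A_1(\mu^{*n})=\infty$ by
\eqref{eq:mono}, and $G_n=\infty$ by \eqref{eq:down}.

In the second case \eqref{eq:down} gives a grid of mesh $1$ with
$\sum_jm_j^\beta<\infty$. Each term $h(nm_j)/n^\beta$ is at most
$\kappa m_j^\beta$, and tends to $0$ by Lemma~\ref{lem:poisson}. Dominated
convergence and Lemma~\ref{lem:types} complete the proof.
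\end{IEEEproof}

In particular, asymptotic tightness fails for Example~\ref{ex:infinite}. We
next construct fixed pairs with prescribed rates, among them $n^\gamma$ for
every $0<\gamma<1/\alpha$. We write $x_n\asymp y_n$ if $x_n/y_n$ lies between
two positive constants for all large $n$.

\begin{theorem}\label{thm:rates}
Let $-1<\rho<0$, and let $\varphi:[0,\infty)\to[0,\infty)$ be concave and
nondecreasing, with $\varphi(u)=o(u)$ as $u\to\infty$. There is a pair on a
countable alphabet with $G_1<\infty$ and
\[
G_n\asymp\log n+\varphi(n^{1/\alpha}).
\]
\end{theorem}

\begin{IEEEproof}
For bounded $\varphi$ use Proposition~\ref{prop:log} on a two-letter alphabet.
Assume that $\varphi$ is unbounded.

\emph{Construction.} The function
$\theta(x)=\sup_{u\ge1}(\varphi(u)-x)/u$ on $[0,\infty)$ is finite, positive
and convex, and tends to $0$. So the numbers $a_j=\theta(j-1)-\theta(j)$,
$j\ge1$, are positive, nonincreasing and summable. For $u\ge1$ put
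\[
U(u)=\sum_{j\ge1}\min\{1,ua_j\}=\min_{J=0,1,\dots}\big(J+u\,\theta(J)\big).
\]
The definition of $\theta$ gives $U(u)\ge\varphi(u)$. If $v\mapsto x+sv$ is a
supporting line of $\varphi$ at $u$, then $x\ge0$ and $\theta(x)\le s$. Taking
$J=\lceil x\rceil$ gives $U(u)\le\varphi(u)+1$. (This way of representing a
concave function is familiar from the $K$-functionals of interpolation theory
\cite{BerghLofstrom}.)

Let $\mu$ have mass $m_j=c\,a_j^\alpha$ at $2^j$, where $c$ normalizes $\mu$,
and take the pair of Lemma~\ref{lem:tilt}. As translation does not affect
$\Gamma$, we let $S_n$ have distribution $\mu^{*n}$. We have
$\Phi(\mu)=c^\beta\theta(0)<\infty$, so $G_1<\infty$ by \eqref{eq:discrete}.

\emph{Upper bound.} Let $J$ attain the minimum for $u=n^\beta$, and apply
Lemma~\ref{lem:types} with mesh $2^{J+1}$ and offset $0$. The atoms with
$j\le J$ share one cell, which contributes $O(\log n)$. Every other atom has
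its own cell. Thus
\[
G_n\le\kappa c^\beta n^\beta\theta(J)+J\log2+O(\log n)
=O\big(U(n^\beta)+\log n\big).
\]

\emph{Lower bound.} Fix $\varepsilon>0$ with
$(e\varepsilon)^\beta\Phi(\mu)\le\frac12$, and let $V$ be the sum of a
$\Po_{\varepsilon n}$ number of steps. For $k\le n$ we have
$\Phi(S_k)\le\Phi(S_n)$ by \eqref{eq:mono}. For $k>n$ we have
$\Phi(S_k)\le\Phi(\mu)^k$ and $\Po_{\varepsilon n}(k)\le(e\varepsilon)^k$.
Hence
\begin{equation}\label{eq:depoisson}
\Phi(V)\le\sum_{k\ge0}\Po_{\varepsilon n}(k)^\beta\,\Phi(S_k)\le(n+2)\,\Phi(S_n).
\end{equation}
We may write $V=\sum_j2^jN_j$, with independent Poisson variables $N_j$ of
means $\varepsilon nm_j$. Let $V_j=\sum_{i\ge j}2^{i-j}N_i$, so that $V=2V_1$
and $V_j=N_j+2V_{j+1}$. The parity of $V_j$ is that of $N_j$. Given this
parity, $\lfloor V_j/2\rfloor$ is the sum of $V_{j+1}$ and an independent
integer. So \eqref{eq:mono} gives
\[
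\Phi(V_j)\ge\big(p_j^\beta+(1-p_j)^\beta\big)\Phi(V_{j+1}),\qquad
p_j=\Pr(N_j\text{ is odd})=\tfrac12\big(1-e^{-2\varepsilon nm_j}\big).
\]
For $p\le\frac12$ we have
$p^\beta+(1-p)^\beta\ge1+p^\beta-p\ge1+(1-2^{\beta-1})p^\beta$. Also
$p_j\ge\frac13\min\{1,\varepsilon nm_j\}$. Iterating, and using $\Phi\ge1$, we
obtain $H_\beta(V)\ge c_1U(n^\beta)$ with $c_1>0$ independent of $n$. By
\eqref{eq:down} with $L=1$ and by \eqref{eq:depoisson},
\[
G_n\ge H_\beta(S_n)-O(1)\ge c_1U(n^\beta)-O(\log n).
\]
Proposition~\ref{prop:log} gives $\log n=O(G_n)$. Together these show
$U(n^\beta)+\log n=O(G_n)$.
\end{IEEEproof}

It follows that the rate in Theorem~\ref{thm:dichotomy} is the best possible.

\begin{corollary}
Let $-1<\rho<0$. For every positive sequence $b_n=o(n^{1/\alpha})$ there is a
pair on a countable alphabet with $G_1<\infty$ and $G_n/b_n\to\infty$.
\end{corollary}

\begin{IEEEproof}
Let $d_n=(b_nn^\beta)^{1/2}$, so that $d_n=o(n^\beta)$ and
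$d_n/b_n\to\infty$. The function
\[
\varphi(u)=\inf_{\delta>0}\Big(\delta u+\sup_n\,(d_n-\delta n^\beta)_+\Big)
\]
satisfies the assumptions of Theorem~\ref{thm:rates}, and
$\varphi(n^\beta)\ge d_n$.
\end{IEEEproof}

\section{Information Divergence\label{sec:zero}}

For a fixed pair and $\rho>0$ the gap is at most $\frac12\log n+O(1)$, while
for $\rho<0$ it can be a power of $n$. At $\rho=0$, where $D_\alpha$ is
information divergence, the boundary is described by a series.

\begin{theorem}\label{thm:zero}
Let $\rho=0$. Every pair satisfies
\[
\sum_{n\ge1}\frac{e^{G_n}}{n^2}<\infty .
\]
Conversely, if $b_n$ is positive and nondecreasing and $\sum b_n/n^2<\infty$,
then some pair has $G_n\ge\log b_n$ for all $n$.
\end{theorem}

\begin{IEEEproof}
The step $Y$ of a pair is integrable, because $\E e^{-Y}\le1$ and
$\E Y=D_1(P\Vert Q)<\infty$. Let $\xi(x)=\min\{x^2,\sqrt x\}$, and let $t_n$
be the least $t\ge1$ with $n\,\E\xi(|Y|/t)\le1$. Write $Y=Y'+Y''$ with
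$Y'=Y1_{\{|Y|\le t_n\}}$. Subadditivity of the square root and Jensen's
inequality give
\[
\E\bigg(\frac{|S_n-n\E Y'|}{t_n}\bigg)^{1/2}
\le\bigg(\frac{n\,\E Y'^2}{t_n^2}\bigg)^{1/4}
+n\,\E\bigg(\frac{|Y''|}{t_n}\bigg)^{1/2}\le2 .
\]
So $e^{G_n}=O(t_n)$ by Lemma~\ref{lem:moment}. If $t_n>t\ge1$, then
$n\,\E\xi(|Y|/t)>1$. Since $\sum_{n>x}n^{-2}\le2/x$ and
$\int_0^\infty\xi(|y|/t)\dd t=3|y|$,
\[
\sum_n\frac{t_n}{n^2}=\int_0^\infty\sum_{n:\,t_n>t}\frac1{n^2}\dd t
\le2+2\int_1^\infty\E\xi(|Y|/t)\dd t\le2+6\,\E|Y| .
\]

For the converse let $B_j=4\sum_{i\ge j}4^{j-i}b_{2^{i+1}}$ for $j\ge1$. As
$b_n$ is nondecreasing and $\sum b_n/n^2<\infty$,
\[
\sum_j2^{-j}B_j\le8\sum_i2^{-i}b_{2^{i+1}}<\infty .
\]
Generate a step by choosing level $j$ with probability $2^{-j}$ and then a
uniform point of $[0,B_j]$. Its distribution $\mu$ has finite mean, so
Lemma~\ref{lem:tilt} provides a pair with $G_n=\Gamma(\mu^{*n})$.

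Let $K$ be the highest level among $n$ steps. Condition on all levels and on
all steps except the first one of level $K$. Then $S_n$ is uniform on an
interval of length $B_K$. Since $w_{\mu^{*n}}$ integrates to $1$, Jensen's
inequality gives
\[
G_n=-\E\log w_{\mu^{*n}}(S_n)\ge\E\log B_K .
\]
Let $2^k\le n<2^{k+1}$. Then $B_j\ge4^{1-(k-j)_+}\,b_n$ for all $j\ge1$. Also
$\Pr(K\le j)\le\exp(-n2^{-j})$, so
\[
\E(k-K)_+=\sum_{i\ge1}\Pr(K\le k-i)\le\sum_{i\ge1}e^{-2^i}<1 .
\]
Hence $G_n\ge\log b_n$.
\end{IEEEproof}

Thus, for every $\varepsilon>0$, some pair has
$G_n\ge\log n-(1+\varepsilon)\log\log n$ for all large $n$, and no pair has
this property with $\varepsilon=0$.

\section{Discussion\label{sec:discussion}}

We have used the ranking function of \cite{vEH}, which gives tied points the
last of their ranks. Breaking ties at random gives a rank between $Ur$ and
$r$, where $U$ is an independent uniform variable on $[0,1]$. This increases
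every $G_n$ by at most the constant $-\log\Vert U\Vert_\rho$. The results of
Sections~\ref{sec:fixed} and~\ref{sec:zero} therefore hold for either
convention. The exact formulas of Section~\ref{sec:largest} are claimed only
for the convention of \cite{vEH}.

With ties broken at random, the $\rho$-th moment of the rank is
$\int_0^1t^\rho f^*(t)\dd t$, where $f^*$ is the decreasing rearrangement of
$f$, that is, the slope of the upper boundary of the Lorenz diagram. For
$\rho<0$ this integral is the Lorentz norm $\Vert f\Vert_{\alpha,1}$. In these
terms Section~\ref{sec:fixed} says that a density $f\in L^{\alpha,1}(Q)$ with
$\alpha>1$ satisfies
\[
\Vert f^{\otimes n}\Vert_{\alpha,1}
=\Vert f\Vert_\alpha^n\,\exp\big(o(n^{1/\alpha})\big),
\]
and that the error term cannot be improved.

We have not shown that every finite, nonzero gap sequence has one of the rates
in Theorem~\ref{thm:rates}. The open point is whether each pair with $\rho<0$
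and $G_1<\infty$ satisfies $G_{kn}\le Ck^{1/\alpha}G_n$ for all $k$ and $n$,
with $C$ depending on the pair and on $\rho$.

\end{document}
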